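\documentclass[reqno,10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsfonts}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}

\begin{document}

\title{On Comparison of Noises in Consistent Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hypotheses on the density of $X$ are tested from a sample of $X+Y$, where the noise $Y$ has a known distribution. We compare noises by the pairs of hypotheses that remain distinguishable. No tightness or smoothness of the hypotheses is assumed. The comparison is shown to be equivalent to a convolution inequality in $L_1$. A noise causes no loss iff it is invertible in the algebra of measures. Noise densities on the line with $E|Y|^{1/2}<\infty$ are ordered exactly by the zeros of their characteristic functions. In general, even the modulus of the characteristic function does not determine the order. We construct a noise such that some hypotheses are distinguishable from $X+Y$ but not from $X-Y$, and every further copy of $Y$ causes a new loss. In high dimension the first effect occurs with finite variance. For consistent, pointwise consistent and discernible tests, only the support of the characteristic function of the noise density matters.
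\end{abstract}

\subjclass[2020]{62G10, 62G20, 62B15, 43A45}
\keywords{hypothesis testing, distinguishability, deconvolution, spectral synthesis}

\maketitle

\section{Introduction}

Additive noise slows down statistical inference. It is less clear when it makes inference impossible. Ermakov \cite[subsection 5.4]{er} studied uniformly consistent tests in the deconvolution problem. His hypotheses are tight sets of densities, bounded in $L_2$, and the characteristic function of the noise has no zeros. Two such sets are distinguishable iff their weak closures in $L_2$ are disjoint. The noise does not appear in this criterion. Thus all these noises are equivalent to each other and to the absence of noise.

This suggests the following question. Say that a noise $G$ is no worse than a noise $H$, and write $G\succeq H$, if \emph{every} pair of hypotheses distinguishable under $H$ is distinguishable under $G$. Which properties of the noises determine this order? Our aims are

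-- to give a necessary and sufficient condition for $G\succeq H$,

-- to describe the noises that cause no loss,

-- to decide whether the order is determined by the zeros of the characteristic functions,

-- to solve the same comparison problem for the other types of consistency.

We show that $G\succeq H$ iff for each $\epsilon>0$ there is $C$ such that
\begin{equation}\label{main}
\|H*u\|\le \epsilon\|u\|+C\|G*u\|\quad\mbox{for all }u\in L_1(\R^d),
\end{equation}
where the norms are those of $L_1$. For densities $g,h$ with Fourier transforms $\hat g,\hat h$ this gives
\begin{equation}\label{chain}
h\in\overline{g*L_1}\quad\Longrightarrow\quad g\succeq h\quad\Longrightarrow\quad \{\hat g=0\}\subset\{\hat h=0\}.
\end{equation}
On the line the three conditions are equivalent if $h$ has a moment of order $1/2$. For such noises we also describe all distinguishable pairs of hypotheses.

The main results, Theorems \ref{tmain} and \ref{tball}, show that in general neither implication in (\ref{chain}) can be reversed. There is a smooth positive density $g$, with $\hat g\ne0$ almost everywhere, such that $g(x)$ and $g(-x)$ are incomparable and the sequence $g,\ g*g,\ g*g*g,\ldots$ is strictly decreasing. For densities on $\R^d$ with a moment of order $s\le1$, the largest possible number of strict steps in this sequence has the exact order $d/s$ as $d/s\to\infty$. On the other hand, the uniform density $h$ on a ball in $\R^3$ is equivalent to $h*h$, although $h\notin\overline{h*h*L_1}$.

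General conditions for the existence of consistent tests go back to Hoeffding and Wolfowitz \cite{hw}, Le Cam and Schwartz \cite{ls} and Dembo and Peres \cite{dp}. Recent contributions are Ermakov \cite{er23}, Larsson, Ruf and Ramdas \cite{lrr} and Boeken, Skapinakis, Genin and Mooij \cite{bsgm}. These works characterize testable hypotheses within a given experiment. Rates of testing in deconvolution were studied by Butucea \cite{bu}. The effect of zeros of $\hat g$ on estimation was studied by Devroye \cite{dev}, Hall and Meister \cite{hm} and Belomestny and Goldenshluger \cite{bg}. Wiener's theorem is a known tool for bounded completeness of location families (see Mattner \cite{mat}). The classical comparison of location families (Torgersen \cite{to}) requires $H=G*V$ with a probability measure $V$, which is much stronger than $G\succeq H$. The order $\succeq$ does not seem to have been considered before.

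The closest earlier result belongs to harmonic analysis. By Malliavin's theorem \cite{ma} and its refinements (Rudin \cite[Ch.~7]{ru}), the convolution powers of a function may generate different closed ideals of $L_1$, and a closed ideal need not be self-adjoint. Thus the first and the last conditions in (\ref{chain}) differ. This does not settle our question, as Theorem \ref{tball} shows. Malliavin's argument produces a bounded function annihilated by one convolution and not by another, whereas we need a counterexample to (\ref{main}) in the $L_1$-norm. We use his operational calculus, with random coefficients as in Kahane \cite{ka}. The new ingredient is a product of trigonometric polynomials whose $L_1$-norm decays rapidly when the phases of its coefficients are rotated. Riesz products have been used for other $L_1$ non-inequalities by Kazaniecki and Wojciechowski \cite{kw}.

Section 2 contains the definitions and two tools. Section 3 treats the weaker types of consistency and tight hypotheses. In section 4 we prove the criterion (\ref{main}) and combine it with classical theorems of harmonic analysis. Section 5 states the main results. The longer proofs are in the Appendix.

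The letters $c,C$ denote positive constants which may vary. We write $\|\cdot\|$ for the $L_1$-norm and for the total variation norm. The torus $\T^N=(\R/2\pi\mathbb Z)^N$ carries the uniform probability measure, and $\delta_0$ is the unit mass at zero. For a finite measure or an integrable function $G$ put
$$
\hat G(\omega)=\int e^{-i\omega\cdot x}G(dx),\qquad Z(G)=\{\hat G=0\},\qquad U(G)=\R^d\setminus Z(G).
$$
The spectrum of a function is the support of its distributional Fourier transform.

\section{Preliminaries}

\subsection{General setup}
We observe $X_1+Y_1,\ldots,X_n+Y_n$, where all summands are independent random vectors in $\R^d$. The $X_i$ have an unknown density $f$. The $Y_i$ have a known distribution $G$, called the noise. We identify an absolutely continuous noise with its density. The hypothesis is $f\in\Theta_0$ and the alternative is $f\in\Theta_1$, where $\Theta_0,\Theta_1$ are arbitrary sets of densities.

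We use the terminology of \cite{er}. A sequence of tests is \emph{pointwise consistent} if its error probability tends to zero for each $f\in\Theta_0\cup\Theta_1$. It is \emph{consistent} if this convergence is uniform on $\Theta_0$, and \emph{uniformly consistent} if it is uniform on both sets. It is \emph{discernible} if, for each $f\in\Theta_0\cup\Theta_1$, it almost surely makes finitely many errors. The pair $\Theta_0,\Theta_1$ is \emph{$G$-distinguishable} if uniformly consistent tests exist under the noise $G$.

We write $G\succeq H$ if every $H$-distinguishable pair is $G$-distinguishable. If also $H\succeq G$, the noises are \emph{equivalent}. If $G\succeq H$ and they are not equivalent, we write $G\succ H$.

\subsection{Basic technique}
The first tool is standard (compare \cite{hw} and \cite[subsection 2.2]{er}).

\begin{proposition}\label{p1}
A pair is $G$-distinguishable iff there are $\ell\ge1$ and a bounded measurable real function $\psi$ on $(\R^d)^\ell$ such that
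\begin{equation}\label{gap}
\sup_{f\in\Theta_0}\int\psi\,(G*f)^{\otimes \ell}<\inf_{f\in\Theta_1}\int\psi\,(G*f)^{\otimes \ell}.
\end{equation}
\end{proposition}

\begin{proof}
A test with both maximal error probabilities below $1/3$ satisfies (\ref{gap}). Conversely, average $\psi$ over disjoint blocks of $\ell$ observations and apply Chebyshev's inequality.
\end{proof}

The second tool is a case of Calder\'on's transference \cite{ca}. Fix $\omega_0,\xi_1,\ldots,\xi_N\in\R^d$ and put $\omega_a=\omega_0+\sum_j a_j\xi_j$ for $a\in\mathbb Z^N$. For a trigonometric polynomial $P(\theta)=\sum_a p_ae^{ia\cdot\theta}$ on $\T^N$ define
$$
T_GP(\theta)=\sum_a\hat G(\omega_a)p_ae^{ia\cdot\theta}.
$$
It is immaterial whether $u$ is real or complex in condition (\ref{main}), since passing to complex $u$ at most doubles $\epsilon$ and $C$.

\begin{lemma}\label{ltr}
If (\ref{main}) holds for complex $u$ with constants $\epsilon,C$, then
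$$
\|T_HP\|\le\epsilon\|P\|+C\|T_GP\|.
$$
In particular, $|\hat H(\omega_0)|\le\epsilon+C|\hat G(\omega_0)|$.
\end{lemma}

\begin{proof}
Let $w$ be a density and let $w_L(x)=L^{-d}w(x/L)$. Put
$$
u_{P,\theta}(x)=w_L(x)e^{i\omega_0\cdot x}P(\theta_1+\xi_1\cdot x,\ldots,\theta_N+\xi_N\cdot x).
$$
The mean of $\|u_{P,\theta}\|$ over $\theta$ equals $\|P\|$. Uniformly in $\theta$,
$$
\|G*u_{P,\theta}-u_{T_GP,\theta}\|\le\sum_a|p_a|\int\|w_L(\cdot-y)-w_L\|\,G(dy)\to0,\qquad L\to\infty,
$$
and the same holds for $H$. Apply (\ref{main}) to $u_{P,\theta}$, average over $\theta$ and let $L\to\infty$. The last assertion is the case $P=1$.
\end{proof}

\section{Consistency, pointwise consistency, discernibility and tight hypotheses}

In these setups the comparison of noise densities has one common answer.

\begin{thm}\label{tpoint}
For densities $g$ and $h$ the following are equivalent.

{\sl i.} The support of $\hat h$ is contained in the support of $\hat g$.

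{\sl ii.} Every $h$-distinguishable pair with tight $\Theta_0$ is $g$-distinguishable.

{\sl iii.} Every pair having consistent tests under $h$ has them under $g$.

{\sl iv.} Every pair having pointwise consistent tests under $h$ has them under $g$.

{\sl v.} Every pair having discernible tests under $h$ has them under $g$.
\end{thm}

Thus a nowhere dense set of zeros has no effect here. For uniform consistency without tightness, a single zero matters.

\section{Uniform consistency}

\subsection{Necessary and sufficient condition of comparison}

\begin{thm}\label{tcrit}
For probability measures $G,H$ on $\R^d$ the following are equivalent.

{\sl i.} $G\succeq H$.

{\sl ii.} Every $H$-distinguishable pair of countable sets of densities bounded by one is $G$-distinguishable.

{\sl iii.} For each $\epsilon>0$ there is $C$ such that (\ref{main}) holds.
\end{thm}

The sets in {\sl ii} lie in the unit ball of $L_2$. Hence every loss of distinguishability found below occurs for hypotheses bounded in $L_2$.

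\begin{proof}
Clearly {\sl i} implies {\sl ii}.

Assume {\sl iii}. Let $G_j,H_j$ denote convolution in the $j$-th variable on $L_1((\R^d)^\ell)$. These operators are commuting contractions. By Fubini's theorem, each pair $G_j,H_j$ satisfies {\sl iii}. Suppose that the pair $G_1\cdots G_{j-1}$, $H_1\cdots H_{j-1}$ also satisfies it. Then
$$
\|H_1\cdots H_ju\|\le\epsilon\|u\|+C\|H_jG_1\cdots G_{j-1}u\|
\le(\epsilon+C\epsilon')\|u\|+CC'\|G_1\cdots G_ju\|,
$$
where $\epsilon'$ may be chosen after $C$. By induction, $G^{\otimes\ell}$ and $H^{\otimes\ell}$ satisfy {\sl iii}.

Let $\psi$, $|\psi|\le1$, satisfy (\ref{gap}) for $H$, the two sides differing by $3\epsilon$. The linear functional
$$
(\epsilon u,\ C\,G^{\otimes\ell}*u)\mapsto\int\psi\,(H^{\otimes\ell}*u)
$$
has norm at most one on a subspace of the real space $L_1\oplus L_1$ with the sum norm. By the Hahn--Banach theorem there are functions $\psi_0,\psi_1$, bounded by one, such that
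$$
\int\psi\,(H^{\otimes\ell}*u)=\epsilon\int\psi_0u+C\int\psi_1\,(G^{\otimes\ell}*u).
$$
Taking $u=f^{\otimes\ell}$, we see that $C\psi_1$ satisfies (\ref{gap}) for $G$. This proves {\sl i}.

Now suppose that {\sl iii} fails. Then there are $\epsilon>0$ and real functions $u_k$ with
$$
\|u_k\|=1,\qquad \|G*u_k\|\to0,\qquad \|H*u_k\|\ge\epsilon.
$$
Since $|\int u_k|\le\|G*u_k\|$, the normalized positive and negative parts $p_k,q_k$ of $u_k$ satisfy $\|p_k-q_k-2u_k\|\to0$. Approximate them by bounded densities with compact supports. Then average both densities over the same large finite set of widely separated translations. This averaging does not increase $\|G*(p_k-q_k)\|$ and changes $\|H*(p_k-q_k)\|$ as little as we wish. We obtain densities bounded by one, again denoted $p_k,q_k$, such that
$$
\|G*(p_k-q_k)\|\to0,\qquad\|H*(p_k-q_k)\|\ge\epsilon.
$$

Let $A_k=\{H*p_k>H*q_k\}$. Passing to a subsequence, we may suppose that $\int_{A_k}H*p_k\to a$ and $\int_{A_k}H*q_k\to b$, where $a-b\ge\epsilon/2$. Choose balls $B_k$ having probability at least $1-1/k$ under both $H*p_k$ and $H*q_k$. Translate the pairs $(p_k,q_k)$, together with $A_k$ and $B_k$, so that the balls become disjoint. For $A=\bigcup_k(A_k\cap B_k)$ we then have $\int_AH*p_k\to a$ and $\int_AH*q_k\to b$.

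By Proposition \ref{p1}, the sets $\{q_k:k\ge k_0\}$ and $\{p_k:k\ge k_0\}$ are $H$-distinguishable for large $k_0$. Under $G$, the sum of the maximal error probabilities of any test is at least $1-n\|G*(p_k-q_k)\|$ for all $k\ge k_0$. Hence it is at least one, and {\sl ii} fails.
\end{proof}

\subsection{Noises causing no loss}
We use the theorem of Host and Parreau \cite{hp}: if $\mu$ is a finite measure on a locally compact abelian group and $\mu*L_1$ is closed, then $\mu$ is the convolution of an idempotent measure and an invertible measure.

\begin{thm}\label{tinv}
A noise $G$ is equivalent to $\delta_0$ iff there is a finite signed measure $V$ with $G*V=\delta_0$.
\end{thm}

\begin{proof}
We always have $\delta_0\succeq G$. By Theorem \ref{tcrit}, $G\succeq\delta_0$ iff $\|u\|\le C\|G*u\|$ for some $C$ and all $u\in L_1$. This holds if $G$ is invertible. Conversely, the inequality implies that $G*L_1$ is closed. The only idempotent measures on $\R^d$ are $0$ and $\delta_0$, so $G$ is invertible.
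\end{proof}

{\sl Example} 4.1. Compound Poisson noises and noises with an atom of mass greater than $1/2$ cause no loss. Every noise with a density causes a loss.

The Wiener--Pitt phenomenon shows that a loss is possible even if $\hat G\ge1/2$, when deconvolution is well posed in $L_2$. There is a symmetric probability measure $\sigma$ on $\R$ such that $\delta_0,\sigma,\sigma^{*2},\ldots$ are mutually singular \cite[section 5.3]{ru}. Put $G=(\delta_0+\sigma^{*2})/2$ and $\mu_k=\sum_{j=0}^{k-1}(-1)^j\sigma^{*2j}$. Then $\hat G\ge1/2$, $\|\mu_k\|=k$ and $\|G*\mu_k\|=1$. Hence $G$ is not invertible.

\subsection{Distinguishability and zeros of the characteristic function}
Let $U\subset\R^d$ be open. We call a pair \emph{$U$-separated} if there are $\ell$ and a bounded real function $\phi$ on $(\R^d)^\ell$, whose spectrum is a compact subset of $U^\ell$, such that
$$
\sup_{f\in\Theta_0}\int\phi\,f^{\otimes\ell}<\inf_{f\in\Theta_1}\int\phi\,f^{\otimes\ell}.
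$$
A density $h$ \emph{admits synthesis} if it is an $L_1$-limit of integrable functions whose spectra are compact subsets of $U(h)$.

\begin{thm}\label{tzero}
Let $G,H$ be noises and let $h$ be a density admitting synthesis.

{\sl i.} Every $U(G)$-separated pair is $G$-distinguishable.

{\sl ii.} A pair is $h$-distinguishable iff it is $U(h)$-separated.

{\sl iii.} If $G\succeq H$, then $Z(G)\subset Z(H)$. For $H=h$ the converse holds.
\end{thm}

\begin{proof}
The sets $U(G)$ and $U(h)$ are symmetric. Given a separating function $\phi$, choose a real even $\kappa$ with $\hat\kappa\in C_c^\infty(U(G))$ and $\hat\kappa^{\otimes\ell}=1$ near the spectrum of $\phi$. By Wiener's division lemma, $\kappa=G*v$ for some real $v\in L_1$. Then
$$
\int\phi\,f^{\otimes\ell}=\int\phi\,(\kappa*f)^{\otimes\ell}=\int\psi\,(G*f)^{\otimes\ell},\qquad
\psi(x)=\int\phi(x+y)v^{\otimes\ell}(y)\,dy.
$$
This proves {\sl i}.

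Let $\psi$ satisfy (\ref{gap}) for $h$. The strict inequality persists if $h$ is replaced by a sufficiently close real $\kappa\in L_1$ with compact spectrum in $U(h)$. Then $\phi(x)=\int\psi(x+y)\kappa^{\otimes\ell}(y)\,dy$ separates the pair, which proves {\sl ii}.

The first assertion of {\sl iii} follows from Theorem \ref{tcrit} and Lemma \ref{ltr}. The second follows from {\sl i} and {\sl ii}.
\end{proof}

The next lemma is the Beurling--Pollard criterion \cite{po}. We recall its proof in the Appendix.

\begin{lemma}\label{lbp}
A density $h$ admits synthesis if $Z(h)=\emptyset$, or if $|\hat h(\omega)|\le C\,{\rm dist}(\omega,Z(h))^{d/2}$ for all $\omega$.
\end{lemma}

For integers $m,n\ge0$ with $m+n\ge1$, let $g_{m,n}$ be the density of
$$
Y_1+\ldots+Y_m-Y_{m+1}-\ldots-Y_{m+n},
$$
where the $Y_i$ are independent with density $g$. All these densities have the same zero set $Z(g)$.

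\begin{thm}\label{tmom}
{\sl i.} All densities whose characteristic functions have no zeros are equivalent. They are strictly better than all other densities.

{\sl ii.} Let $d=1$ and $\int|x|^{1/2}h(x)\,dx<\infty$. Then $G\succeq h$ iff $Z(G)\subset Z(h)$.

{\sl iii.} Let $\int|x|^sg(x)\,dx<\infty$ with $0<s\le1$. Then all $g_{m,n}$ with $m+n\ge d/(2s)$ are equivalent.
\end{thm}

\begin{proof}
A moment of order $s\le1$ makes the characteristic function H\"older continuous of order $s$. Also $|\hat g_{m,n}|=|\hat g|^{m+n}\le1$. Apply Lemma \ref{lbp} and Theorem \ref{tzero} {\sl iii}.
\end{proof}

{\sl Example} 4.2. Gaussian, Laplace and Cauchy noises of all scales are equivalent. Each is strictly better than the uniform noise on $[-a,a]$, however small $a$ is. The uniform noise on $[-a,a]$ is no worse than the uniform noise on $[-b,b]$ iff $b/a$ is an integer.

\section{Noises with the same zeros}

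The moment conditions in Theorem \ref{tmom} cannot be omitted.

\begin{thm}\label{tmain}
{\sl i.} For each $d$ there is a smooth positive density $g$ on $\R^d$, with $\hat g\ne0$ almost everywhere, such that
\begin{equation}\label{order}
g_{m,n}\succeq g_{m',n'}\quad\mbox{iff}\quad m\le m'\ \mbox{and}\ n\le n'.
\end{equation}

{\sl ii.} There is an absolute constant $c_0>0$ with the following property. Let $s>0$ and let $M\ge1$ be an integer with $Ms\le c_0d$. Then there is a smooth positive density $g$ on $\R^d$, with $\hat g\ne0$ almost everywhere and $\int|x|^sg(x)\,dx<\infty$, such that (\ref{order}) holds whenever $m'+n'\le M$.
\end{thm}

In particular, the noises $Y$ and $-Y$ are incomparable, although $\|g_{1,0}*u\|_2=\|g_{0,1}*u\|_2$ for all $u\in L_2$. For $d\ge2/c_0$ this happens with $E|Y|^2<\infty$. In every setup of Theorem \ref{tpoint}, all the noises $g_{m,n}$ are equivalent to the Gaussian one.

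Part {\sl ii} gives $g\succ g^{*2}\succ\ldots\succ g^{*(M+1)}$. Thus the bound $d/(2s)$ in Theorem \ref{tmom} {\sl iii} is sharp up to an absolute factor.

{\sl Remark.} The infimum of the moment orders for which Theorem \ref{tmom} {\sl ii} holds lies in $[c_0,1/2]$. We have not determined its value.

If $\|h-g*v\|\le\epsilon$, then (\ref{main}) holds for $g$ and $h$ with $C=\|v\|$. This is the first implication in (\ref{chain}). In view of Theorems \ref{tinv} and \ref{tmain}, one might expect the order of noises to be simply the inclusion of closed ideals. The next theorem shows that it is not.

\begin{thm}\label{tball}
Let $h$ be the uniform density on the unit ball of $\R^3$. Then $G\succeq h$ iff $Z(G)\subset Z(h)$. In particular, $h*h\succeq h$. However, $h\notin\overline{h*h*L_1}$.
\end{thm}

The last assertion is the classical example of L.~Schwartz \cite{sch}.

\section{Appendix}

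\begin{proof}[Proof of Theorem \ref{tmain}]
If $m\le m'$ and $n\le n'$, the statistician can add the missing noise, so $g_{m,n}\succeq g_{m',n'}$. We construct $g$ for which the converse holds. We identify $\mathbb C$ with $\R^2$ and write $t\cdot z$ for the real inner product. In part {\sl i} we put $s=0$.

{\sl Step 1. One factor.} Integrals in $\theta$ are over $\T$. For $x\in\R$ put
$$
\lambda=\int\sqrt{1+\cos^2\theta},\qquad F(x)=\lambda^{-1}\int|1+ie^{ix}\cos\theta|.
$$
We have $|1+ie^{ix}\cos\theta|^2=1+\cos^2\theta-2\sin x\cos\theta$. Pair $\theta$ with $\theta+\pi$ and use the strict concavity of the square root. This gives $0<F(x)\le1$, with $F(x)=1$ only if $\sin x=0$.

The function $\Phi(\theta)=(1-i\cos\theta)/\sqrt{1+\cos^2\theta}$ has modulus one. Terms odd in $\cos\theta$ have zero integral, and therefore
\begin{equation}\label{pair}
\lambda^{-1}\int(1+ie^{ix}\cos\theta)\Phi(\theta)=1-p+pe^{ix},\qquad
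p=\lambda^{-1}\int\frac{\cos^2\theta}{\sqrt{1+\cos^2\theta}}\in(0,1).
\end{equation}
In particular, $|1-p+pe^{ix}|\le F(x)$.

{\sl Step 2. Choice of coefficients.} Let $l_j=\lceil j/d\rceil$. We find complex numbers $c_j$, $j\ge1$, such that
\begin{equation}\label{coef}
\sum_j|c_j|5^{sl_j}<\infty,\qquad\int_{\R^2}(1+|t|)^MW(t)\,dt<\infty,\qquad W(t)=\prod_{j=1}^\infty F(t\cdot c_j).
\end{equation}
In part {\sl i} the second condition will hold for all $M$.

Let $\alpha,\alpha_1,\alpha_2,\ldots$ be independent and uniform on $\T$. The function $x\mapsto EF(x\cos\alpha)$ is continuous and less than one for $x>0$. Since $\cos\alpha$ has a density and $F$ is continuous and periodic, the Riemann--Lebesgue lemma shows that this function tends to the mean of $F$ as $x\to\infty$. Hence
$$
q=\sup_{x\ge1}EF(x\cos\alpha)\in(0,1).
$$
For $c_j=\rho_je^{i\alpha_j}$ with nonrandom $\rho_j>0$, independence gives
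$$
EW(t)\le q^{\#\{j:\ \rho_j|t|\ge1\}}.
$$

For part {\sl i} take $\rho_j=j^{-2}$. Then $EW(t)\le q^{\sqrt{|t|}-1}$, and almost surely (\ref{coef}) holds for all $M$.

For part {\sl ii} take $\rho_j=e^{-2sj/d}$ and $c_0=\frac18\log(1/q)$. The series in (\ref{coef}) converges because $\log5<2$. For $|t|\ge1$ we have
$$
EW(t)\le q^{-1}|t|^{-4c_0d/s}\le q^{-1}|t|^{-4M}.
$$
Since $4M>M+2$, (\ref{coef}) again holds almost surely. From now on the $c_j$ are fixed.

Let $S=\sum_jc_j\varepsilon_j$, where the $\varepsilon_j$ are independent Bernoulli variables with parameter $p$. Its characteristic function
$$
\varphi(t)=\prod_j(1-p+pe^{it\cdot c_j})
$$
satisfies $|\varphi|\le W$ and is integrable. Thus $S$ has a continuous density on $\R^2$. Choose a point $z_0$ where this density is positive. By Fourier inversion,
\begin{equation}\label{pos}
I=\int_{\R^2}e^{-it\cdot z_0}\varphi(t)\,dt>0.
\end{equation}

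{\sl Step 3. The noise.} Let $e_1,\ldots,e_d$ be the coordinate vectors and put $e_{j+d}=e_j$. Define
$$
\xi_j=5^{-l_j}e_j,\qquad\omega_0=3e_1,\qquad K=\Big\{\sum_{j=1}^\infty a_j\xi_j:\ a_j\in\{-1,0,1\}\Big\}.
$$
The set $K$ is a compact subset of $[-1/4,1/4]^d$ of measure zero. For $\omega=\sum a_j\xi_j$, the number $5^{l_j}\omega\cdot e_j$ lies within $1/4$ of $a_j$ modulo $5$. Let $\zeta$ be a smooth $5$-periodic function equal to $0$ on $[-1/4,1/4]$ and to $1$ on $\pm[3/4,5/4]$. Then $\zeta(5^{l_j}\omega\cdot e_j)=|a_j|$.

The Fourier coefficients of $\zeta$ decay rapidly. Hence $\omega\mapsto\zeta(5^{l_j}\omega\cdot e_j)$ is the Fourier transform of a discrete measure $A_j$ with $\int(1+|x|)^s|A_j|(dx)\le C5^{sl_j}$. By (\ref{coef}), the complex measure $A=\sum_jc_jA_j-z_0\delta_0$ satisfies $\int(1+|x|)^s|A|(dx)<\infty$, and
$$
\hat A\Big(\sum_ja_j\xi_j\Big)=\sum_jc_j|a_j|-z_0.
$$

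To pass from $A$ to a density we choose three functions.

-- $\kappa$ is a Schwartz function with spectrum in $[-1,1]^d$ and $\hat\kappa=1$ on $K$.

-- $\gamma$ is a real even Schwartz function with $Z(\gamma)=(\omega_0+K)\cup(-\omega_0-K)$. It exists because every closed set is the zero set of a nonnegative Schwartz function.

-- $b=w*(1+|\cdot|)^{-d-s-1}$, where $w$ is a Schwartz density with spectrum in $[-1,1]^d$.

The function $b$ has spectrum in $[-1,1]^d$ and a finite moment of order $s$. It satisfies $b(x)\ge c(1+|x|)^{-d-s-1}$, so $|\kappa|$ and $|\gamma|$ are bounded by multiples of $b$. Consequently, for large $C$ and all $\eta\in(0,1)$, the function
$$
\tilde g(x)=C\,\big(b*(\delta_0+|A|)\big)(x)+2\,{\rm Re}\big(e^{i\omega_0\cdot x}(\kappa*A)(x)\big)+\eta\gamma(x)
$$
is positive. It is also smooth and integrable, with a finite moment of order $s$.

The sets $Z(\tilde g)\setminus Z(\gamma)$ are disjoint for different $\eta$, and $Z(\gamma)$ is a null set. So we can fix $\eta$ such that $Z(\tilde g)$ is a null set. Put $g=\nu\tilde g$, where $\nu=1/\int\tilde g$.

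On $\omega_0+K$ only the term $e^{i\omega_0\cdot x}(\kappa*A)$ contributes to the Fourier transform. Thus, for every $N$ and $a\in\{-1,0,1\}^N$,
\begin{equation}\label{symb}
\hat g_{m,n}\Big(\omega_0+\sum_{j=1}^Na_j\xi_j\Big)=\nu^{m+n}z(a)^m\,\overline{z(a)}^{\,n},\qquad z(a)=\sum_{j=1}^Nc_j|a_j|-z_0.
\end{equation}

{\sl Step 4. Failure of the inequality.} For $t\in\R^2$ define a polynomial on $\T^N$ by
$$
Q_t(\theta)=e^{-it\cdot z_0}\prod_{j=1}^N\lambda^{-1}(1+ie^{it\cdot c_j}\cos\theta_j).
$$
Its coefficient at $a\in\{-1,0,1\}^N$ is that of $Q_0$ multiplied by $e^{it\cdot z(a)}$. By Step 1,
\begin{equation}\label{norms}
\|Q_t\|=\prod_{j=1}^NF(t\cdot c_j),\qquad
\int_{\T^N}Q_t(\theta)\prod_{j=1}^N\Phi(\theta_j)=e^{-it\cdot z_0}\prod_{j=1}^N(1-p+pe^{it\cdot c_j}).
\end{equation}

For $r\in C_c^\infty(\R^2)$ put $P[r]=\int r(t)Q_t\,dt$. Let $D_\pm=i(\partial_1\pm i\partial_2)$. Integration by parts shows that replacing $r$ by $D_+r$ multiplies $\int r(t)e^{it\cdot z}dt$ by $z$, and replacing $r$ by $D_-r$ multiplies it by $\bar z$. In the notation of Lemma \ref{ltr}, (\ref{symb}) therefore gives
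$$
T_{g_{m,n}}P[r]=\nu^{m+n}P[D_+^mD_-^nr].
$$

Suppose that $g_{m,n}\succeq g_{m',n'}$ and $m'+n'\le M$. By Theorem \ref{tcrit} and Lemma \ref{ltr}, for each $\epsilon>0$ there is $C$, independent of $N$ and $r$, such that
$$
\|P[D_+^{m'}D_-^{n'}r]\|\le\epsilon\|P[r]\|+C\|P[D_+^mD_-^nr]\|.
$$
Bound the right side from above by the first formula in (\ref{norms}), and the left side from below by the second. Letting $N\to\infty$, we get
\begin{equation}\label{lim}
\Big|\int(D_+^{m'}D_-^{n'}r)(t)\,e^{-it\cdot z_0}\varphi(t)\,dt\Big|\le\epsilon\int|r|W\,dt+C\int|D_+^mD_-^nr|W\,dt.
\end{equation}

This inequality extends to polynomials $r$ of degree at most $M$. Indeed, apply it to $r(t)\chi(t/L)$, where $\chi\in C_c^\infty$ equals one near zero. Each derivative of this function is $O((1+|t|)^M)$ uniformly in $L\ge1$. By (\ref{coef}) and dominated convergence, we may let $L\to\infty$.

Put $\tau=t_1+it_2$. Then $D_+\tau=D_-\bar\tau=0$ and $D_+\bar\tau=D_-\tau=2i$. Take $r=\bar\tau^{m'}\tau^{n'}$. If $m>m'$ or $n>n'$, then $D_+^mD_-^nr=0$, and (\ref{lim}) becomes
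$$
2^{m'+n'}\,m'!\,n'!\,I\le\epsilon\int|t|^{m'+n'}W(t)\,dt.
$$
Since $\epsilon$ is arbitrary, this contradicts (\ref{pos}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{tball}]
With $\rho=|\omega|$ we have $\hat h(\omega)=3\rho^{-3}(\sin\rho-\rho\cos\rho)$, and all zeros in $\rho$ are simple. Let $a$ be one of them. The functional
$$
u\mapsto\int u(x)\,\frac{\partial}{\partial\rho}\frac{\sin\rho|x|}{\rho|x|}\Big|_{\rho=a}dx
$$
is bounded on $L_1(\R^3)$. It equals the derivative at $a$ of the mean of $\hat u$ over the sphere of radius $\rho$. Hence it vanishes at $h*h*v$ for all Schwartz functions $v$, but not at $h$. This proves the last assertion.

By Lemma \ref{lbp}, $h*h$ admits synthesis. By Theorem \ref{tzero} {\sl iii}, it remains to prove $h*h\succeq h$. By Theorem \ref{tcrit}, this means that $\|h*f_k\|\to0$ whenever $f_k$ is bounded in $L_1$ and $\|h*h*f_k\|\to0$.

{\sl Step 1. Localization.} The density $h$ is an $L_1$-limit of functions $h*\kappa$ with $\hat\kappa\in C_c^\infty$. By a partition of unity, it suffices to prove $\|h*\kappa*f_k\|\to0$ in two cases: near the support of $\hat\kappa$, either $\hat h$ or some $\hat h(\omega)/(a^2-|\omega|^2)$ is smooth and has no zeros. In the first case $h*\kappa\in h*h*L_1$, and we are done. In the second case $u_k=\kappa*f_k$ satisfies
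$$
\|(\Delta+a^2)^2u_k\|\le C\|h*h*f_k\|,\qquad\|h*u_k\|\le C\|(\Delta+a^2)u_k\|.
$$
After scaling, we have to prove the following. If $0<\|u_k\|\le1$, the spectra of $u_k$ lie in a fixed ball and $\|(\Delta+1)^2u_k\|\to0$, then $v_k=(\Delta+1)u_k$ tends to zero in $L_1$. It is enough to show that every such sequence has a subsequence with this property.

{\sl Step 2. Reproducing kernels.} Let $\beta$ be smooth, even, supported in $[-1/2,1/2]$ and equal to one near zero. For $R\ge1$ define $\kappa_R$ by
$$
\hat\kappa_R(\omega)=m_R(|\omega|),\qquad m_R(\rho)=(1-\rho^2)\beta(R(1-\rho^2)).
$$
The function $1-|\omega|^2-\hat\kappa_R(\omega)$ is a smooth multiple of $(1-|\omega|^2)^2$. Hence
\begin{equation}\label{rep}
\|v_k-\kappa_R*u_k\|\to0\quad\mbox{for each }R.
\end{equation}
We have
$$
\kappa_R(x)=\frac{1}{2\pi^2|x|}\,{\rm Im}\int_0^\infty\rho\,m_R(\rho)e^{i\rho|x|}d\rho.
$$
On $(0,\infty)$ the function $\rho\,m_R(\rho)$ is supported in $|\rho-1|\le1/R$. Its $j$-th derivative is $O(R^{j-1})$, and its integral is zero because $\beta$ is even. Using this cancellation for $|x|\le R$ and three integrations by parts for $|x|>R$, we get
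\begin{equation}\label{ker}
|\kappa_R|\le Cw_R,\qquad w_R(x)=R^{-3}(1+|x|/R)^{-4}.
\end{equation}
Thus $\|\kappa_R\|\le C$. Clearly also $\|\hat\kappa_R\|_\infty\le C/R$.

Choose $R_k\to\infty$ so slowly that $\|v_k-\kappa_{R_k}*u_k\|\to0$. Put
$$
V_k=w_{R_k}*|u_k|,\qquad u_k^*=w_1*|u_k|.
$$
These positive functions are bounded in $L_1$. We have $|u_k|\le Cu_k^*$, since $u_k$ is reproduced by convolution with a fixed Schwartz function. By (\ref{ker}), $\|(|v_k|-CV_k)_+\|\to0$. Finally, for all $x,y$,
\begin{equation}\label{slow}
V_k(x+y)\le(1+|y|/R_k)^4V_k(x),\qquad u_k^*(x+y)\le(1+|y|)^4u_k^*(x).
\end{equation}

{\sl Step 3. Splitting.} Let $B_k(L)=\{u_k^*\le LV_k\}$. Pass to a subsequence such that $\mu(L)=\lim_k\int_{B_k(L)}|u_k|$ exists for all positive integers $L$. These numbers increase to a limit $\mu(\infty)\le1$. The integral of $V_k$ over the complement of $B_k(L)$ is at most $C/L$. Hence
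\begin{equation}\label{out}
\limsup_k\int_{\R^3\setminus B_k(L)}|v_k|\le C/L.
\end{equation}

Fix $R$ and positive integers $L,J$, and put $L'=L(1+J)^8$. Write $u_k=u_{k1}+u_{k2}+u_{k3}$, where the summands are the restrictions of $u_k$ to $B_k(L)$, to $B_k(L')\setminus B_k(L)$ and to the complement of $B_k(L')$.

The function $y_k=u_{k1}/\sqrt{V_k}$ satisfies $\|y_k\|_2\le CL$. By the Cauchy--Schwarz inequality,
$$
\|\kappa_R*u_{k1}\|\le\|\sqrt{V_k}\|_2\,\|\kappa_R*y_k\|_2+\|y_k\|_2\int|\kappa_R(x)|\,\big\|\sqrt{V_k}(\cdot-x)-\sqrt{V_k}\big\|_2\,dx.
$$
The first term is at most $CL/R$ by Plancherel's theorem. The second tends to zero by (\ref{slow}) and dominated convergence.

Next, $\limsup_k\|\kappa_R*u_{k2}\|\le C(\mu(\infty)-\mu(L))$.

By (\ref{slow}), the $J$-neighbourhood of $B_k(L)$ lies in $B_k(L')$. Therefore the integral of $|\kappa_R*u_{k3}|$ over $B_k(L)$ is at most $\int_{|x|>J}|\kappa_R|$.

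Together with (\ref{rep}) and (\ref{out}), these bounds give
$$
\limsup_k\|v_k\|\le\frac CL+\frac{CL}R+C(\mu(\infty)-\mu(L))+\int_{|x|>J}|\kappa_R|,
$$
where $C$ does not depend on $L,R,J$. Let $J\to\infty$, then $R\to\infty$, then $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tpoint}]
We use the following results of \cite[section 3]{er}. Consistent tests exist iff $\Theta_1$ is an increasing union of a sequence of sets distinguishable from $\Theta_0$. Pointwise consistent tests exist iff $\Theta_0$ and $\Theta_1$ are increasing unions of sets $\Theta_{0j}$ and $\Theta_{1j}$ that are distinguishable for each $j$. In the latter case discernible tests exist as well. In particular, {\sl iv} and {\sl v} are equivalent.

Suppose that {\sl i} fails. Then there is a real Schwartz function $u$ with spectrum outside the support of $\hat g$ and with $h*u\ne0$. We have $g*u=0$ and $\int u=0$. The normalized positive and negative parts of $u$ form a simple hypothesis and a simple alternative that violate {\sl ii}--{\sl v}.

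Assume {\sl i}. We claim that, for densities $f_k$ and a probability measure $P$,
\begin{equation}\label{weak}
g*f_k\to g*P\ \mbox{weakly}\quad\mbox{implies}\quad\|h*f_k-h*P\|\to0.
\end{equation}
Indeed, the sequence $f_k$ is tight. Any of its weak limit points $Q$ satisfies $\hat Q=\hat P$ on $U(g)$, and by continuity on the support of $\hat g$. Hence $h*Q=h*P$. Weak convergence to $Q$ implies $L_1$-convergence of the convolutions with $h$. For bounded continuous $h$ this is Scheff\'e's lemma, and the general case follows by approximation. This proves (\ref{weak}).

Let $\varrho(f,f')$ be the Kolmogorov distance between $g*f$ and $g*f'$. The empirical distribution function is uniformly consistent, so sets at positive $\varrho$-distance are $g$-distinguishable. By (\ref{weak}), the power function $\pi_n(f)$ of any test based on $n$ observations with noise $h$ is $\varrho$-continuous.

Let $\Theta_0$ be tight and let $\varrho(f_k,f_k')\to0$, where $f_k\in\Theta_0$ and $f_k'\in\Theta_1$. Along a subsequence $f_k$ converges weakly, and (\ref{weak}) gives $\|h*(f_k-f_k')\|\to0$. So the pair is not $h$-distinguishable. This proves {\sl ii}.

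Suppose there are consistent tests under $h$. For each $f\in\Theta_1$ there is $n$ with $\pi_n(f)>\sup_{\Theta_0}\pi_n$. Hence $\varrho(f,\Theta_0)>0$. The sets $\{f\in\Theta_1:\varrho(f,\Theta_0)\ge1/j\}$ give {\sl iii}.

Suppose there are pointwise consistent tests under $h$. As in \cite{dp}, consider the increasing sequences of $\varrho$-closed sets
$$
E_{0k}=\{f:\pi_n(f)\le1/3\mbox{ for all }n\ge k\},\qquad E_{1k}=\{f:\pi_n(f)\ge2/3\mbox{ for all }n\ge k\}.
$$
Their unions are disjoint and contain $\Theta_0$ and $\Theta_1$ respectively. For $i=0,1$ put
$$
\Theta_{ij}=\Theta_i\cap\bigcup_{k\le j}\{f\in E_{ik}:\varrho(f,E_{1-i,k})\ge1/j\}.
$$
These sets increase to $\Theta_i$. For $f\in\Theta_{0j}$ and $f'\in\Theta_{1j}$, the defining inequality with the larger of the two indices $k$ gives $\varrho(f,f')\ge1/j$. This proves {\sl iv}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lbp}]
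The functions $h*\kappa$ with $\hat\kappa\in C_c^\infty$ approximate $h$. This settles the case $Z(h)=\emptyset$. In the other case, let $\phi\in L_\infty$ annihilate all integrable functions with compact spectrum in $U(h)$. By the Hahn--Banach theorem, it suffices to show that $\int\phi\,(h*\kappa)=0$.

The spectrum of $\phi$ lies in the symmetric set $Z=Z(h)$. Let $w$ be a Schwartz function with $w(0)=1$ and spectrum in the unit ball. The function $\phi_\delta(x)=\phi(x)w(\delta x)$ has $L_2$-norm $O(\delta^{-d/2})$, and its spectrum lies in the closed $\delta$-neighbourhood $Z_\delta$ of $Z$. By Plancherel's theorem and the bound on $\hat h$,
$$
\Big|\int\phi_\delta\,(h*\kappa)\Big|\le C\Big(\int_{Z_\delta\setminus Z}|\hat\kappa|^2\Big)^{1/2}\to0,\qquad\delta\to0.
$$
The integral on the left converges to $\int\phi\,(h*\kappa)$.
\end{proof}

\end{document}
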